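\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\cw}{\mathit{cw}}
\newcommand{\rc}{\mathit{rc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{How Lock-free Retry Loops Perform with Many Threads: Fixed Points and Their Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the throughput of $P$ threads that alternate between parallel work and a Read--CAS retry loop on one cache line. Atalar, Renaud-Goud and Tsigas estimate it from the least solution of a fixed-point equation, in which random quantities are replaced by their means. We analyze the execution itself, as $P\to\infty$. The line serves all accesses one at a time, in FIFO or in random order. The work sizes are independent scaled copies of arbitrary fixed distributions with finite mean, and the mean critical work is $O(\sqrt P)$ CAS times. We prove that the throughput lies asymptotically between the values given by the extreme solutions of an explicit equation. Under FIFO order this is the limit of the earlier equation, while under random order it is a different one. Each bound is attained by some workload.

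We then assume exponential parallel work, bounded critical work, and equal Read and CAS costs. The long-run throughput is given by the minimizer of an explicit potential, whenever this minimizer is unique. For constant critical work this yields a discontinuous transition, and a range where the earlier estimate is too large by a factor of order $P$ (FIFO order) or $\sqrt P$ (random order).
\end{abstract}

\section{Introduction}

Many lock-free stacks, queues and counters are built around a retry loop. A thread reads a shared word, prepares a new value during some \emph{critical work}, and tries to install it with a compare-and-swap (CAS). Between two operations it runs application code, the \emph{parallel work}. One would like to predict the throughput of $P$ such threads from the mean critical work $\cw$ and the mean parallel work $\pw$.

Atalar, Renaud-Goud and Tsigas~\cite{art16} proposed such a prediction. They approximate the time between two successes by a function $\mathit{sp}(x)$ of the mean number $x$ of threads in the retry loop. Little's law turns this into
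\begin{equation}\label{eq:old}
(P-x)\,\mathit{sp}(x)=\pw .
\end{equation}
Their Theorem~1 reaches the least solution by iteration and returns $1/\mathit{sp}(x)$, whatever the distributions of the work sizes. The estimate agrees well with their measurements on eight cores. The theorem, however, is a statement about the approximation. It leaves open whether an execution obeys an equation of this kind, and which solution applies when there are several.

We address both questions as $P$ tends to infinity, for a cache line that serves Reads and CAS's one at a time. Time is counted in CAS durations. The work sizes are independent, their distributions are fixed up to scaling, and $\cw=O(\sqrt P)$.

On the one hand, we prove a fixed-point theorem for the execution (Theorem~\ref{th:main}). It needs no density and no moment beyond the mean. For $\cw=o(\sqrt P)$, the equation for the fraction $y$ of threads in the retry loop is
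\[
(1-y)\,y=\frac{\pw}{P^2}\quad\text{(FIFO order)},\qquad
(1-y)\sqrt{\frac{\pi y}{2}}=\frac{\pw}{P^{3/2}}\quad\text{(random order)},
\]
and $y=0$ counts as a further solution. The throughput lies asymptotically between the values attached to the greatest and to the least solution. In particular it is $(1+o(1))P/\pw$ for every distribution once the right-hand side has a limit above $1/4$, respectively $\sqrt{2\pi/27}$. For positive limits below these constants, both bounds are attained with the same means (Theorem~\ref{th:sharp}). No narrower prediction can then be made from the means alone.

On the other hand, we determine which solution holds in the long run when the parallel work is exponential, the critical work is bounded, and a Read costs as much as a CAS (Theorem~\ref{th:select}). For the two equations above, it is the greatest solution below a threshold and the least one above it. The rule of taking the least solution can be wrong by an unbounded factor.

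Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model and the equation. General distributions are treated in Section~\ref{sec:avg} and the exponential case in Section~\ref{sec:cons}. Section~\ref{sec:comp} compares the results with the estimate of~\cite{art16}.

\section{Related Work}\label{sec:related}

Alistarh, Censor-Hillel and Shavit~\cite{acs} study retry loops under a uniform stochastic scheduler. For $n$ threads, a preamble of $q$ steps and a loop of $s$ steps, they bound the system latency by $O(q+s\sqrt n)$ steps. Our square root has the same origin as theirs, the birthday problem. Their scheduler runs one thread at a time, so parallel work does not overlap with the accesses. Atalar \emph{et al.} also treat constant work sizes~\cite{art15} and search structures~\cite{art18}. More recently, Bender \emph{et al.}~\cite{bender} construct registers with logarithmic latency in a model where writes are queued. They design new algorithms, whereas we study the plain loop.

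Multiple equilibria are familiar from random access channels~\cite{kl}, loss networks~\cite{afrt} and queues with slowdown~\cite{selen}. Convex functionals are an established way to show that fluid models converge~\cite{bramson,akkr}, and we borrow this idea. Our limit is a nonlinear Volterra equation with a monotone kernel, and Lemma~\ref{lem:const} is an analogue of the results of Londen~\cite{londen} for continuous nonlinearities. Here the success rate is not a function of the state at $y=0$, and the flow of successes may be a singular measure, so we give a direct proof.

\textbf{\textit{Comparing to the closest work:}} From~\cite{art16} we take the algorithm, its costs, the cutting of the execution into success periods, and the form of the iteration. Theorem~2 of that paper evaluates a birthday sum for one idealized period under random order. For constant critical work it agrees to first order with our function $s$. The triangular recursion of Section~\ref{sec:cons} is a form of the one used there for an approximating Markov chain. To our knowledge, neither the validity of a fixed-point equation for this execution nor the choice among its solutions had been established.

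\section{Preliminaries}\label{sec:prelim}

We first specify the system, then collect some facts about its executions, and finally write down the equation.

\subsection{System Settings}

A thread that enters the retry loop requests the cache line for a Read, performs a critical work, and requests the line for a CAS. The CAS succeeds if no success has occurred since the previous access of this thread. A failed CAS returns the current value, and is followed by a new critical work and a new CAS. After a success, the thread performs a parallel work and then enters the loop again.

A CAS holds the line for one time unit, and a Read for a fixed time $\rc\in(0,1]$. Whenever the line is free and requests are pending, including those made at that instant, one is served. Under \emph{FIFO order} it is the oldest, with ties broken by thread index. Under \emph{random order}, the rule used in~\cite[Section~V-B]{art16}, it is drawn uniformly. We set
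\[
\Lambda=P\quad\text{(FIFO order)},\qquad \Lambda=\sqrt P\quad\text{(random order)}.
\]

Let $C$ and $W$ be nonnegative random variables of mean $1$, whose laws do not depend on $P$. The critical works are copies of $\cw\cdot C$ and the parallel works are copies of $\pw\cdot W$, all independent. The means $\cw\ge0$ and $\pw>0$ may depend on $P$, and we assume that
\[
\frac{\cw}{\sqrt P}\to\beta\in[0,\infty),\qquad
\alpha_P:=\frac{\pw}{P\Lambda}\to\alpha\in[0,\infty].
\]
Thread $i$ first enters the loop at a time $\sigma_i\ge0$ with $\E\sigma_i\le\pw$. These times are independent of the works and of the draws. For instance, all threads may begin with a parallel work, or all may enter at time $0$.

Let $N(I)$ be the number of successes in a time interval $I$, and $X(t)$ the number of threads in the loop, taken right-continuous and equal to $0$ for $t<0$. We observe the system up to any horizon $\tau$ with $\tau/(\pw+P\Lambda)\to\infty$. The \emph{throughput} is $T=\E N([0,\tau])/\tau$, and $U$ is an independent uniform time in $[0,\tau]$. Limits are taken as $P\to\infty$ unless stated otherwise. The letters $c$ and $K$ denote positive constants that do not depend on $P$.

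\subsection{Execution Description}

Let $t_0=0$ and let $t_j$ be the end of the $j$-th successful CAS. \emph{Period} $j$ is $[t_j,t_{j+1})$. We write $L_j$ for its length, $M_j$ for its number of accesses, and $X_j=X(t_j)$. A period ends as soon as some thread has been served twice in it. Hence
\[
M_j\le P+1,\qquad L_j\ge\ell:=\rc+\cw\cdot\operatorname{ess\,inf}C+1 .
\]

We give each period its own independent supply of randomness. The supply contains the critical works $C_1,C_2,\dots$ that follow the successive accesses, and the variables for the draws. Suppose that $q_k$ threads wait at the $k$-th draw, and that $f_k$ of them have already been served in the period. Under random order, one of the latter is drawn if and only if $V_k\le f_k/q_k$, where $V_k$ is uniform on $[0,1]$. Let $\pw\cdot W_j$ be the parallel work that starts at $t_j$. Let $\F_j$ be generated by the starting times, all parallel works, and the supplies of the periods before $j$.

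At time $t$, the number of threads in the parallel work that follows a success, and its compensator, are
\[
Q(t)=\sum_{j\ge1:\,t_j\le t}\mathbf 1\{\pw\cdot W_j>t-t_j\},\qquad
\Pi(t)=\sum_{j\ge1:\,t_j\le t}\Prob(\pw\cdot W>u)\big|_{u=t-t_j}.
\]
Each $W_j$ is independent of $t_1,\dots,t_j$ and $W_1,\dots,W_{j-1}$. Conditioning term by term gives, for $\theta>0$,
\begin{equation}\label{eq:mart}
\E\big(Q(t)-\Pi(t)\big)^2\le P,\qquad
\E\exp\big(\theta Q(t)-(e^\theta-1)\Pi(t)\big)\le1 .
\end{equation}
The same independence gives one half of Little's law:
\begin{equation}\label{eq:little}
P-\E X(U)\le \pw\,(T+P/\tau)=\pw\cdot T+o(P).
\end{equation}
Finally, the successes of one thread are separated by independent parallel works. Comparing each thread with a renewal process yields
\begin{equation}\label{eq:renewal}
\big(\E N(I)^2\big)^{1/2}\le KP\,(1+|I|/\pw),\qquad T\le(1+o(1))\,P/\pw .
\end{equation}

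\subsection{The Fixed-point Equation}

For $y>0$ we define a variable $S_y$, which will describe $L_j/\Lambda$ when $X_j\approx yP$. Under FIFO order, $S_y=y$. Under random order,
\[
\Prob(S_y>u)=e^{-\kappa(u)/y},\qquad \kappa(u)=\tfrac12\,\E\big[(u-\beta C)_+^2\big].
\]
This tail is at most Gaussian, since $\kappa(u)\ge(u-\beta)_+^2/2$. Put
\[
s(y)=\E S_y,\qquad \mu(y)=1/s(y),\qquad g(y)=(1-y)\,s(y).
\]
The function $s$ is continuous, positive and increasing. It extends continuously to $0$, with $s(0)=\lim\ell/\Lambda$. The set of \emph{solutions} is
\[
\Y=\{y\in(0,1]:g(y)=\alpha\},\quad\text{together with $0$ if $s(0)\le\alpha$.}
\]
It is compact and nonempty. Let $y^-$ and $y^+$ be its least and greatest elements. The throughput attached to a solution is
\[
\widehat T(y)=\frac1{\Lambda s(y)}\quad(y>0),\qquad \widehat T(0)=\frac P{\pw}.
\]
If $0<\alpha<\infty$, then $\widehat T(y)\sim(1-y)P/\pw$ for every $y\in\Y$.

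We speak of the \emph{standard case} if the order is FIFO, or $\beta=0$, or $C$ is constant. Then $s(y)=y$ under FIFO order and $s(y)=\beta+\sqrt{\pi y/2}$ under random order. So $g$ is strictly concave, and its maximum $\alpha^*$ exceeds $s(0)$. The solution is unique exactly when $\alpha<s(0)$ or $\alpha>\alpha^*$. We have $\alpha^*=1/4$ under FIFO order, and $\alpha^*=\sqrt{2\pi/27}$ under random order with $\beta=0$.

\section{Average-based Approach}\label{sec:avg}

In this section the laws of $W$ and $C$ are arbitrary. We first compute the success rate while a positive fraction of the threads is in the loop. We then show that this fraction cannot keep oscillating.

\subsection{Contended System}

\subsubsection{One Success Period}

Call a period \emph{$\delta$-calm} if the following three conditions hold.
\begin{itemize}
\item At most $\delta P$ threads enter the loop in its interior.
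\item At each of its instants, at most $\delta P$ threads are in critical work.
\item Its number of Reads, multiplied by $1-\rc$, is at most $\delta\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:one}
(a) We have $\E[\exp(c\,M_j^2/\Lambda^2)\mid\F_j]\le K$ for all $j$.

(b) Let $0<\delta<z$ and let $P$ be large. On $\{X_j\ge zP\}$ there are $\F_{j+1}$-measurable variables $B_j^-\ge-2\delta$ and $B_j^+\ge0$ such that $B_j^-\le L_j/\Lambda\le B_j^+$ whenever period $j$ is $\delta$-calm. The law of $B_j^\pm$ given $\F_j$ depends only on $P$ and $X_j$. It converges to the law of $S_{y\pm\delta}\pm\delta$ when $X_j/P\to y$.
\end{lemma}

\begin{proof}
(a) Under FIFO order this follows from $M_j\le P+1$. Under random order, let $m=\lceil2\cw/\rc\rceil=O(\sqrt P)$ and $k\le P$. Each $C_i$ is at most $2\cw$ with probability at least $1/2$. By Hoeffding's inequality, this holds for at least $k/4$ of $C_1,\dots,C_k$, except with probability $e^{-k/8}$. In that case $f_i\ge k/4$ at every draw $i>k+m$ of the period. Therefore
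\[
\Prob(M_j>2k+m\mid\F_j)\le e^{-k/8}+\Big(1-\frac k{4P}\Big)^k\le2e^{-k^2/(8P)} .
\]
Together with $M_j\le P+1$, this proves (a).

(b) In a calm period the line is never idle, because $X\ge zP>\delta P$. Thus $M_j-\delta\Lambda\le L_j\le M_j$ and $|q_k-X_j|\le\delta P$.

Under FIFO order, all threads that wait at $t_j$ are served before anyone is served twice. So $X_j-\delta P\le M_j\le X_j+\delta P+1$, and we take $B_j^\pm=X_j/P\pm2\delta$.

Under random order, the time from the end of access $i$ to draw $k$ lies between $k-1-i-\delta\Lambda$ and $k-1-i$. Hence $f_k^-\le f_k\le f_k^+$, where
\[
f_k^+=\#\{i<k:C_i\le k-1-i\},\qquad f_k^-=\#\{i<k:C_i\le k-1-i-\delta\Lambda\}.
\]
Using the whole supply of the period, define
\[
M^\pm=\min\{k:V_k\le f_k^\mp/(X_j\pm\delta P)\}.
\]
In a calm period $M^-\le M_j\le M^+$, so we take $B_j^-=M^-/\Lambda-\delta$ and $B_j^+=M^+/\Lambda$. For $n=\lfloor u\sqrt P\rfloor$, Chebyshev's inequality gives
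\[
\frac1P\sum_{k\le n}f_k^+=\frac1P\sum_{i\le n}\big((n-i-C_i)_++O(1)\big)
\longrightarrow\int_0^u\E(v-\beta C)_+\,\dd v=\kappa(u)
\]
in probability. Since $f_k^+\le n$, we obtain, for $X_j=x$ and $x/P\to y$,
\[
\Prob(M^->n\mid\F_j)=\E\prod_{k\le n}\Big(1-\frac{f_k^+}{x-\delta P}\Big)\longrightarrow e^{-\kappa(u)/(y-\delta)} .
\]
The same computation gives the limit $e^{-\kappa(u-\delta)/(y+\delta)}$ for $M^+$.
\end{proof}

\subsubsection{Success Rate}

Threads may return in bursts, so a given period need not be calm. But every operation has only one entry and one Read, and this forces most periods to be calm.

\begin{lemma}\label{lem:rate}
Fix $z,\eta\in(0,1)$. For large $P$ and every $t$, the following holds with probability at least $1-e^{-cP}$. Every interval $I$ in the window $[t,t+P\Lambda]$ on which $X\ge zP$ satisfies
\[
\Big|N(I)-\frac1\Lambda\int_I\mu\big(X(u)/P\big)\,\dd u\Big|\le\eta P .
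\]
\end{lemma}

\begin{proof}
Let $n_0=\lceil(\mu(z)+1)P\rceil$, and let $j_0$ be the first index with $t_{j_0}\ge t$, which is a stopping time for $(\F_j)$. A \emph{run} is a set of $n\le n_0$ consecutive indices whose first element lies between $j_0$ and $j_0+P\Lambda$. There are polynomially many runs. Each of the next three properties fails with probability at most $e^{-cP}$.

First, every run satisfies $\sum_j(M_j/\Lambda)^2\le K_1P$ for a suitable constant $K_1$. This follows from Lemma~\ref{lem:one}(a) and Markov's inequality.

Second, put $\xi_j^\pm=\mu(X_j/P)\min(B_j^\pm,R)$ if $X_j\ge zP$, and $\xi_j^\pm=1$ otherwise. Choose $R$ large, with $\mu(z)K_1/R\le\eta/8$, and then $\delta$ small. By Lemma~\ref{lem:one}(b) and compactness of $[z,1]$, we have $|\E[\xi_j^\pm\mid\F_j]-1|\le\eta P/(8n_0)$ for large $P$. By Azuma's inequality, every run of length $n$ satisfies $|\sum_j\xi_j^\pm-n|\le\eta P/4$.

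Third, at most $\delta P$ threads are in critical work at any instant of the window. Indeed, the exponential bound in~\eqref{eq:mart} applies equally to critical works. They start at least $\rc$ apart, so their compensator is at most $1+\cw/\rc=O(\sqrt P)$. At a given integer time their number therefore exceeds $\delta P/2$ with probability at most $e^{-cP}$. It grows by at most $1+1/\rc$ in a unit of time, and a union bound applies.

Assume the three properties. The line is then never idle during $I$, so the intersection of $I$ with a period has length at most $P+1$. Consider a run of $n$ periods inside $I$. It contains at most $n+P$ entries and $n+P$ Reads, so only $O(\sqrt P)$ of its periods are not calm. A calm period satisfies
\[
\xi_j^-\le\mu(X_j/P)\frac{L_j}\Lambda\le\xi_j^++\frac{\mu(z)}R\Big(\frac{M_j}\Lambda\Big)^2 .
\]
The other periods satisfy this up to an additive error $\mu(z)R$. Summing, we get for large $P$
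\[
\Big|\sum_j\mu(X_j/P)\frac{L_j}\Lambda-n\Big|\le\frac{\eta P}2 .
\]
The sum is at most $\mu(z)P$, so $n=n_0$ is impossible. Hence all the complete periods inside $I$ form one run, and $N(I)=n+O(1)$.

It remains to compare the sum with the integral. There are at most two incomplete periods, and $O(1)$ periods with more than $\delta P$ entries. Together they contribute $O(P/\Lambda)=o(P)$. In the remaining periods $0\le X(u)-X_j\le\delta P$. By uniform continuity of $\mu$ on $[z,1]$, their total error is at most $\eta P/4$ if $\delta$ was chosen small enough.
\end{proof}

Let $\eta<\eps$. On the event of the lemma, and within its window, we have for large $P$
\begin{equation}\label{eq:stay}
X(u)\ge(z+2\eps)P\quad\Longrightarrow\quad X\ge zP\ \text{ on }[u,\,u+\eps s(z)P\Lambda].
\end{equation}
Indeed, the first passage below $zP$ needs more than $2\eps P$ successes, and the lemma allows at most $(\eps+\eta)P+1$.

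Call the success at $t_j$ \emph{$\eps$-low} if $X(t_j-)<(1-\eps)P$.

\begin{lemma}\label{lem:sat}
(a) For every $\eps>0$, we have $\Lambda T\ge\mu(1)\,\Prob(X(U)\ge\eps P)-o(1)$.

(b) Suppose that, for every $\eps>0$, the expected number of $\eps$-low successes in $[0,\tau]$ is $o(\tau T)$. Then $\limsup\Lambda T\le\mu(1)$.
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:stay} and Lemma~\ref{lem:rate}, there is $h=h(\eps)>0$ with the following property. For small $\eta$, outside an event of probability $o(1)$, the inequality $X(U)\ge\eps P$ implies at least $(h\mu(1)-\eta)P$ successes in $[U,U+hP\Lambda]\cap[0,\tau]$. The expected number of successes in this interval is at most $hP\Lambda T$. Let $\eta\to0$.

(b) Let $\eps\le1/6$, $z=1-3\eps$ and $h=\min(1,\eps s(z))$. Cut $[0,\tau]$ into slots of length $hP\Lambda$. Once $X$ reaches $(1-\eps)P$ in a slot, it stays at least $zP$ until the end of the slot, by~\eqref{eq:stay}. So, except with probability $e^{-cP}$, the slot contains at most $(h\mu(z)+\eta)P+1$ successes that are not low. It never contains more than $P\Lambda+1$ successes. Thus $(1-o(1))\Lambda T\le\mu(z)+\eta/h+o(1)$. Let $\eta\to0$ and then $\eps\to0$.
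\end{proof}

\subsection{Limiting System}

Here $0<\alpha<\infty$. Let $G$ be the law of $\alpha W$, and $\overline G(u)=\Prob(\alpha W>u)$. We look at the execution from the random time $U$, through the measure $D_P$ and the process $Y_P$ given by
\[
D_P(I)=\frac1PN(U+P\Lambda I),\qquad Y_P(t)=\frac1PX(U+P\Lambda t).
\]

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which $D_P$ converges in law to a stationary random measure $D$ on $\mathbb R$ of finite intensity $\lambda$, with the following properties. We have $\Lambda T\to\lambda$, and $Y_P(0)$ converges in law to $Y(0)$, where
\begin{equation}\label{eq:volterra}
Y(t)=1-\int_{(-\infty,t]}\overline G(t-u)\,D(\dd u)\in[0,1].
\end{equation}
Moreover, almost surely:
\begin{itemize}
\item[(a)] $Y(v)-Y(u)=A((u,v])-D((u,v])$ for $u<v$, where $A=D*G$;
\item[(b)] for each rational $\eps>0$, if $Y(t)>3\eps$, then $Y\ge\eps$ and $D(\dd u)=\mu(Y(u))\,\dd u$ on $(t,t+h_\eps)$, where $h_\eps=\min(1,\eps s(\eps))$;
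\item[(c)] $s(0)D(I)\le|I|$ for every bounded interval $I$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:renewal}, the $L^2$ norm of $D_P(I)$ is at most $K(1+|I|)$. This gives tightness in the vague topology, and uniform integrability. Shifting $U$ by $P\Lambda t$ changes its law by at most $|t|P\Lambda/\tau=o(1)$ in total variation, so a limit $D$ is stationary. In particular it has almost surely no atom at a prescribed point. Also $\E D_P((0,1])=\Lambda T+o(1)$, whence $\Lambda T\to\lambda$. The measure $A$ has intensity $\lambda$ too. Property (a) follows from~\eqref{eq:volterra} by subtraction, and shows that $Y$ is right-continuous.

By Skorokhod's representation, we may couple the executions so that $D_P\to D$ almost surely. Fix $t$. The expected fraction of threads that have not started by time $U+P\Lambda t$ is $o(1)$. Hence~\eqref{eq:mart} gives, in probability,
\[
1-Y_P(t)=\int_{(-\infty,t]}\Prob(\alpha_PW>t-u)\,D_P(\dd u)+o(1).
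\]
The integral over $[t-R,t]$ converges to its counterpart in~\eqref{eq:volterra}, because $D$ does not charge the countably many discontinuities of the limiting integrand. The rest has expectation at most $K\sum_{k\ge R-1}\Prob(\alpha_PW>k)$, which is uniformly small for large $R$ since $\E W<\infty$. Thus $Y_P(t)\to Y(t)$ in probability.

Along a further subsequence, almost surely, $Y_P\to Y$ at all rational times and locally in $L^1$. By the Borel--Cantelli lemma, for all rational $t,z,\eta$, the event of Lemma~\ref{lem:rate} eventually holds for the window that starts at $U+P\Lambda t$. Let $t$ be rational with $Y(t)>3\eps$. By~\eqref{eq:stay}, eventually $Y_P\ge\eps$ on $[t,t+h_\eps]$. Then $D_P(I)-\int_I\mu(Y_P)\to0$ for all its subintervals $I$. This proves (b) for rational $t$, and right-continuity extends it to all $t$. Finally, (c) holds because successes are at least $\ell$ apart.
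\end{proof}

The next lemma is the key step. The parallel work averages the flow of threads over time, so it cannot make the flow more irregular. The retry loop makes the flow strictly more regular, unless $Y$ is constant. In a stationary system the flow must be equally irregular after a full cycle.

\begin{lemma}\label{lem:const}
Almost surely, $Y$ is constant in time and its value belongs to $\Y$.
\end{lemma}

\begin{proof}
Define $d(t)=\liminf_n nD((t,t+1/n])$, and define $a(t)$ from $A$ in the same way. These processes are stationary, with means at most $\lambda$. By Lebesgue's differentiation theorem, $Y'=a-d$ almost everywhere. By Lemma~\ref{lem:limit}(b), $d(t)=\mu(Y(t))$ whenever $Y(t)>0$.

Fatou's lemma gives $a(t)\ge\int d(t-v)\,G(\dd v)$. Jensen's inequality and stationarity then give
\begin{equation}\label{eq:jensen}
\E e^{-a(t)}\le\E e^{-d(t)} .
\end{equation}

Let $\Psi(y)=\int_0^ye^{-\mu(v)}\,\dd v$. We claim that $H(t)=\Psi(Y(t))+t$ is nondecreasing. First, $Y$ has no downward jump. Indeed, if $Y(t-)>0$, then $t$ is interior to an interval given by (b), so $D(\{t\})=0$. Second, every $t$ has a right neighborhood on which $H\ge H(t)$. This is clear if $Y(t)=0$. Otherwise (a) and (b) give $Y(t+h)\ge Y(t)-h\mu(Y(t))-o(h)$, and we use $\mu e^{-\mu}<1$. Now fix $u$ and consider the supremum of the $v$ such that $H\ge H(u)$ on $[u,v]$. The two facts show that it cannot be finite, which proves the claim.

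Almost everywhere we have
\[
H'=1+e^{-d}(a-d).
\]
Where $Y>0$ this is the chain rule. Where $Y=0$, the function $Y$ is at a minimum, so its derivative $a-d$ vanishes and both sides equal $1$. The increment of a nondecreasing function is at least the integral of its derivative. Hence, for $u<v$,
\begin{equation}\label{eq:incr}
\Psi(Y(v))-\Psi(Y(u))\ge\int_u^ve^{-d}(a-d)\,\dd t .
\end{equation}
The left-hand side has mean zero. Combining this with~\eqref{eq:jensen}, we obtain
\[
\E\int_u^ve^{-d}\big(e^{-(a-d)}-1+(a-d)\big)\,\dd t\le0 .
\]
The integrand is positive unless $a=d$. So $a=d$ almost everywhere, and~\eqref{eq:incr} shows that $\Psi(Y)$ is nondecreasing. Its increments have mean zero, so it is constant. As $\Psi$ is strictly increasing, $Y$ is equal to a constant $y$, possibly random.

If $y>0$, then $D(\dd u)=\mu(y)\,\dd u$ by (b), and~\eqref{eq:volterra} reads $1-y=\alpha\mu(y)$. If $y=0$, then~\eqref{eq:volterra} and (c) give $s(0)\le\int_0^\infty\overline G=\alpha$. In both cases $y\in\Y$.
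\end{proof}

\subsection{Unified Solving}

We can now state the main result. For $\alpha<\infty$, the greatest solution $y^+$ is the limit of
\[
u_0=1,\qquad u_{n+1}=\frac{u_n\,s(u_n)}{\alpha+u_n\,s(u_n)} .
\]
Indeed, the map is continuous and nondecreasing on $(0,1]$, and its fixed points there are the positive solutions. This iteration has the form of the one in~\cite{art16}, but it starts from full contention.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:prelim}, for both orders and all laws of $W$ and $C$:
\begin{itemize}
\item[(i)] if $\alpha>0$, the distance from $X(U)/P$ to $\Y$ tends to $0$ in probability;
\item[(ii)] for every $\alpha\in[0,\infty]$,
\[
(1-o(1))\,\widehat T(y^+)\le T\le(1+o(1))\,\widehat T(y^-);
\]
\item[(iii)] if $\pw=o(P\ell)$, and in particular if $\pw=o(P)$, then $T\sim1/(\Lambda s(1))$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0<\alpha<\infty$. Lemmas~\ref{lem:limit} and~\ref{lem:const} give (i). Taking expectations in~\eqref{eq:volterra} gives $\alpha\lambda=1-\E Y(0)$. So every limit point of $\pw\cdot T/P$ lies in $[1-y^+,1-y^-]$, which is (ii).

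Let $\alpha=\infty$, so that $\Y=\{0\}$. By~\eqref{eq:renewal}, $\Lambda T\to0$, and Lemma~\ref{lem:sat}(a) gives (i). Then~\eqref{eq:little} and~\eqref{eq:renewal} give $T\sim P/\pw$.

Let $\alpha=0$, so that $y^+=1$. Along any subsequence on which $\Lambda T$ is bounded, \eqref{eq:little} shows that $X(U)/P\to1$ in probability. Lemma~\ref{lem:sat}(a) then gives $\liminf\Lambda T\ge\mu(1)$, the lower bound in (ii).

Assume now that $\pw=o(P\ell)$, which implies $\alpha=0$. An $\eps$-low success ends a period of length at least $\ell$ throughout which $P-X>\eps P$. By~\eqref{eq:little}, the expected number of such successes is at most $\pw(\tau T+P)/(\eps P\ell)$. This is $o(\tau T)$, since the lower bound gives $P=o(\tau T)$. Lemma~\ref{lem:sat}(b) proves (iii).

Finally, the upper bound in (ii) for $\alpha=0$ is~\eqref{eq:renewal} if $s(0)=0$. If $s(0)>0$, then $\ell$ is of order $\Lambda$ and (iii) applies.
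\end{proof}

When the solution is unique, Theorem~\ref{th:main} determines the throughput to first order. We now show that each of its bounds can be attained.

\begin{theorem}\label{th:sharp}
(i) Suppose that $y^+>0$ and that $g>\alpha$ on some interval $(y^+-\eps,y^+)$. If all $\sigma_i=0$ and $\log\tau=o(P)$, then $T\sim\widehat T(y^+)$, for all laws of $W$ and $C$.

(ii) If $W$ and $C$ are constant, $\pw\ge P\ell$ and $\sigma_i=(i-1)\ell$, then $y^-=0$ and $T\sim\widehat T(0)$.

Hence, in the standard case with $s(0)<\alpha<\alpha^*$, both bounds of Theorem~\ref{th:main}(ii) are attained with the same $\pw$, $\cw$ and $\rc$.
\end{theorem}

\begin{proof}
(i) Take $z\in(0,y^+)$ with $g(z)>\alpha$, that is, $\alpha\mu(z)<1-z$. Choose $h\le1/2$, then $\eta$ and $\gamma$, positive and so small that for large $P$
\[
(h\mu(z)+\eta)(1+\alpha_P/h)\le1-z-2\gamma .
\]
Assume the event of Lemma~\ref{lem:rate} for all windows that start at integer times in $[0,\tau]$. Suppose that $X$ first falls below $zP$ at a time $\zeta\le\tau$, and let $t$ be the last integer before $\zeta$. At most one success occurs in $(t,\zeta]$, so $Q(t)=P-X(t)\ge(1-z-\gamma)P$. Cutting $[0,t]$ backwards into slots of length $hP\Lambda$, we also find
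\[
\Pi(t)\le(h\mu(z)+\eta)P\sum_{k\ge0}\Prob(\alpha_PW>kh)\le(1-z-2\gamma)P .
\]
By~\eqref{eq:mart} with a small $\theta$, these two inequalities hold together at a given integer time with probability at most $e^{-cP}$.

So $X\ge zP$ on all of $[0,\tau]$, outside an event of probability $O(\tau e^{-cP})=o(1/\Lambda)$. Since $N([0,\tau])\le\tau$ always, Lemma~\ref{lem:rate} gives $\limsup\Lambda T\le\mu(z)+\eta$. Let $\eta\to0$ and $z\uparrow y^+$. The lower bound is Theorem~\ref{th:main}(ii).

(ii) An undisturbed operation lasts $\ell$. The intervals $[(i-1)\ell,i\ell)+k(\pw+\ell)$, for $1\le i\le P$ and $k\ge0$, are disjoint. So no conflict ever occurs and $T\sim P/(\pw+\ell)\sim P/\pw$. Also $\alpha\ge s(0)$, whence $y^-=0$.
\end{proof}

\section{Constructive Approach}\label{sec:cons}

Over very long horizons, rare fluctuations can carry the system from one solution to another. To find the solution that prevails, we follow the execution period by period. Throughout this section, $W$ is exponential, $C$ is bounded, $\rc=1$ and $\alpha<\infty$. A \emph{long-run throughput} is any limit point of $T$ as $\tau\to\infty$ with $P$ fixed.

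\subsection{Potential}

Let $\alpha>0$ and $0<y<1$. Let $\nu(y)$ be a Poisson variable with the random mean $(1-y)S_y/\alpha$. It describes the number of entries during one period. Define $w(y)$ as the unique positive root of
\begin{equation}\label{eq:w}
\sum_{i\ge0}\Prob\big(\nu(y)\ge i+2\big)\,w^{i+1}=\Prob\big(\nu(y)=0\big).
\end{equation}
The series converges for all $w$, by the tail bound on $S_y$. The root is continuous in $(y,\alpha)$ and strictly increasing in $\alpha$. At $w=1$, the left side minus the right side equals $\E\nu(y)-1$. Hence $\log w(y)$ has the sign of $\alpha-g(y)$.

If $w<1$, then~\eqref{eq:w} gives $w/(1-w)\ge e^{-s(1)/\alpha}$, so $w$ is bounded away from $0$. Since $\Prob(S_y\ge y)\ge e^{-1/2}$, we also have $w(y)\le1/\Prob(\nu(y)\ge2)\le K/(y(1-y))^2$. The \emph{potential}
\[
\Phi_\alpha(y)=\int_0^y\log w(u)\,\dd u,\qquad 0\le y\le1,
\]
is therefore finite and continuous in $(y,\alpha)$. By the sign of $\log w$, its minimizers lie in $\Y$ and are smaller than $1$.

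\subsection{Transition Probabilities}

We discard the periods that begin before all threads have started, whose expected number is finite. Let $\mathcal H_j\subset\F_j$ be the history up to $t_j$. Given $\mathcal H_j$, the $P-X_j$ \emph{residual} parallel works are independent exponentials of mean $\pw$. If $\nu_j$ of them are at most $L_j$, then $X_{j+1}=X_j+\nu_j-1$.

The sequence $(X_j)$ need not be a Markov chain, because it forgets the critical works in progress. We use instead estimates that hold for every history.

\begin{lemma}\label{lem:kernel}
On $\{X_j=x\}$, write $p(k)=\Prob(\nu_j=k\mid\mathcal H_j)$ and $\bar p(k)=\Prob(\nu_j\ge k\mid\mathcal H_j)$. For large $P$, the following hold uniformly in $j$ and in the history.
\begin{itemize}
\item[(a)] If $\alpha>0$, then $\bar p(k)\le Ke^{-ck\log k}$ for $k\ge1$, and $\E[L_j^2\mid\mathcal H_j]\le K\Lambda^2$. If also $x\ge1$, then $p(0)\ge c_0$ for a constant $c_0>0$.
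\item[(b)] If $\alpha>0$ and $x/P\to y\in(0,1)$, then $p$ converges to the law of $\nu(y)$.
\item[(c)] If $x\le P/2$, then $\bar p(2)\ge c/P^2$. If also $x\ge P^{2/3}$, then $\bar p(2)\ge c(x/P)^2$.
\item[(d)] If $\alpha=0$ and $x/P\to y\in(0,1)$, then $\bar p(2)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
A critical work now lasts $O(\sqrt P)$, so only $O(\sqrt P)$ threads are in critical work at any time. The residuals are $\F_j$-measurable. Hence a bound that is conditional on $\F_j$ holds for all values of the residuals.

(a) Let $L'$ be the length of the part of the period in which the loop is nonempty. During it, the line is idle for at most one critical work before the first access. Afterwards it can be idle only during the critical work of the first thread served. So $L'\le M_j+O(\sqrt P)$, and Lemma~\ref{lem:one}(a) gives
\begin{equation}\label{eq:tail}
\Prob(L'>u\Lambda\mid\F_j)\le Ke^{-cu^2}.
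\end{equation}
The remainder $L_j-L'$ is zero if $x\ge1$, and exponential with mean $\pw/P=O(\Lambda)$ if $x=0$. This bounds the second moment.

The number of entries within time $u\Lambda$ after this part begins is dominated by a binomial variable of mean at most $Ku$. Thus $\bar p(k)\le Ke^{-cu^2}+(Ku)^{k-1}/(k-1)!$, and we take $u=k^{3/4}$. Finally, fix $u$ so that the bound~\eqref{eq:tail} is at most $1/2$. All residuals exceed $u\Lambda$ with probability at least $e^{-u/\alpha_P}$. So $p(0)\ge e^{-u/\alpha_P}/2$ when $x\ge1$.

(b) Fix $\delta<y$. By (a), and since $\rc=1$, the period is $\delta$-calm with probability tending to $1$. In that case $\nu_j$ lies between the numbers of residuals that are at most $\Lambda B_j^-$ and at most $\Lambda B_j^+$. Given $\mathcal H_j$, each $B_j^\pm$ is independent of the residuals. So these numbers converge in law to Poisson variables with random means $(1-y)(S_{y\pm\delta}\pm\delta)_+/\alpha$. Let $\delta\to0$.

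(c) and (d) If $x\ge P^{2/3}$, at least $x/2$ threads wait at every draw. Under FIFO order this gives $M_j>x/2$. Under random order, $f_i\le i-1$ gives $\Prob(M_j\le k\mid\F_j)\le k^2/x$. As $L_j\ge M_j$, in both cases
\[
\Prob(L_j\le\theta\Lambda x/P\mid\F_j)\le\theta^2\qquad(0<\theta\le1/2).
\]
For $x\le P/2$ and $l\le\Lambda$, at least two residuals are smaller than $l$ with probability at least $c(l/\Lambda)^2$. Taking $l=1$, and then $l=\Lambda x/(2P)$, proves (c). In (d), the number of residuals below $\theta\Lambda x/P$ is binomial with a mean that tends to infinity. So $\liminf\bar p(2)\ge1-\theta^2$, and we let $\theta\to0$.
\end{proof}

\subsection{Stationary Distribution and Throughput}

Fix $P$ and a long-run throughput $T$. Along a sequence $\tau\to\infty$ that realizes it, we may assume that
\[
\frac{\E\,\#\{j:t_j\le\tau,\ X_j=x,\ \nu_j=k\}}{\E N([0,\tau])}\longrightarrow\rho(x)\,p_x(k),
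\]
where $\rho$ is a probability on $\{0,\dots,P-1\}$ and each $p_x$ is a probability, with tail $\bar p_x$. For fixed $P$, a jump to $P-1$ has conditional probability bounded below. By~\eqref{eq:tail}, which holds for $\alpha=0$ as well, so does a step down from any $x\ge1$. Thus $\rho>0$.

Since $\{t_j\le\tau\}\in\mathcal H_j$, each $p_x$ is a limit of mixtures of the laws in Lemma~\ref{lem:kernel}. It therefore satisfies the same estimates. The numbers of upward and downward crossings between $x$ and $x+1$ differ by at most one. As $X_j$ decreases by at most one in a step, this gives
\begin{equation}\label{eq:cut}
\rho(x+1)\,p_{x+1}(0)=\sum_{i=0}^x\rho(x-i)\,\bar p_{x-i}(i+2),\qquad 0\le x\le P-2 .
\end{equation}

\begin{theorem}\label{th:select}
Let $W$ be exponential, $C$ bounded and $\rc=1$, and let $T$ be a long-run throughput. If $0<\alpha<\infty$ and $\Phi_\alpha$ has a unique minimizer $y^*$ on $[0,1]$, then $T\sim\widehat T(y^*)$. If $\alpha=0$, then $T\sim\widehat T(1)$.
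\end{theorem}

\begin{proof}
Let first $\alpha>0$, and fix $\eta\in(0,1/2)$. For a positive function $v$, put
\[
\Sigma_v(x)=\sum_{i=0}^x\bar p_{x-i}(i+2)\prod_{k=x-i+1}^{x+1}v(k/P).
\]
The coefficients in~\eqref{eq:cut} are nonnegative. So an upper bound on $\rho(x)$ proportional to $\prod_{k\le x}v(k/P)^{-1}$ passes from the states up to $x$ to the state $x+1$ whenever $\Sigma_v(x)\le p_{x+1}(0)$. A lower bound of this form passes under the reverse inequality.

\emph{Upper bound.} Fix $v_0<\frac12\min(1,\inf w)$, positive, with $v_0/(1-v_0)<c_0$. Choose $v$ continuous on $[0,1]$ such that $v(0)=v(1)=v_0$, $v_0\le v\le e^{-\eta}w$ on $(0,1)$, and $\int_0^1|\log v-\log w|\le2\eta$. Suppose that $x/P\to y$. Lemma~\ref{lem:kernel}(a) allows dominated convergence in $\Sigma_v(x)$. If $0<y<1$, then by Lemma~\ref{lem:kernel}(b) the limit is the left side of~\eqref{eq:w} at $v(y)$. This is smaller than $\Prob(\nu(y)=0)=\lim p_{x+1}(0)$. If $y\in\{0,1\}$, the upper limit is at most $v_0/(1-v_0)<c_0$. By compactness, $\Sigma_v(x)\le p_{x+1}(0)$ for all $x$ when $P$ is large. Hence
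\begin{equation}\label{eq:up}
\rho(x)\le\rho(0)\exp\big(-P(\Phi_\alpha(x/P)-3\eta)\big)\quad\text{for all }x.
\end{equation}

\emph{Lower bound.} We claim that, for large $P$,
\begin{equation}\label{eq:low}
\rho(\lfloor y^*P\rfloor)\ge\rho(0)\exp\big(-P(\Phi_\alpha(y^*)+5\eta)\big).
\end{equation}
This is trivial if $y^*=0$. Otherwise take $\eps<y^*/4$. The term $i=0$ of~\eqref{eq:cut} gives $\rho(x+1)\ge\rho(x)\bar p_x(2)$. By Lemma~\ref{lem:kernel}(c),
\begin{equation}\label{eq:start}
\sum_{x\le2\eps P}\log\frac1{\bar p_x(2)}\le\big(K\eps\log(1/\eps)+o(1)\big)P .
\end{equation}
Choose $\eps$ so small that this is at most $\eta P$ and that $\int_0^{2\eps}|\log w|<\eta$. Let $v=e^\eta w$ on $[\eps,y^*]$. Then
\[
\rho(x)\ge\rho(0)\,e^{-2\eta P}\prod_{\eps P<k\le x}v(k/P)^{-1}
\]
for $\eps P\le x\le2\eps P$. For $2\eps P<x+1\le y^*P$, keep in $\Sigma_v(x)$ only the terms with $x-i\ge\eps P$. By Lemma~\ref{lem:kernel}(b), Fatou's lemma and $v>w$, their sum exceeds $p_{x+1}(0)$ for all such $x$ when $P$ is large. The last bound thus extends by induction up to $\lfloor y^*P\rfloor$, which proves~\eqref{eq:low}.

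\emph{Throughput.} As $\eta$ is arbitrary and the minimizer is unique, \eqref{eq:up} and~\eqref{eq:low} show that $x/P\to y^*$ in probability under $\rho$. During period $j$ we have $|X-y^*P|\le|X_j-y^*P|+\nu_j$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel}(a), the long-run time average of $\E|X-y^*P|$ is at most $T\cdot o(P)\cdot O(\Lambda)$. This is $o(P)$, because $T\le P/\pw=O(1/\Lambda)$. The parallel work left at time $\tau$ has mean at most $P\cdot\pw$, so Little's law~\eqref{eq:little} becomes an equality as $\tau\to\infty$. Therefore $\pw\cdot T=(1-y^*+o(1))P$, as required.

Let now $\alpha=0$, and fix $\eps<1/4$. By~\eqref{eq:cut} and Lemma~\ref{lem:kernel}(d), the ratio $\rho(x+1)/\rho(x)\ge\bar p_x(2)/p_{x+1}(0)$ tends to infinity uniformly for $\eps P\le x\le(1-\eps)P$. The bound~\eqref{eq:start} still holds, and gives $\rho(x)\le e^{KP}\rho(\lceil\eps P\rceil)$ for $x\le\eps P$. So $\rho([0,(1-2\eps)P])\to0$. Since $X(t_j-)\ge X_j$, low successes have vanishing frequency. For each $P$, take $\tau$ far enough along the chosen sequence. Lemma~\ref{lem:sat}(b) and Theorem~\ref{th:main}(ii) then give $\Lambda T\to\mu(1)$.
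\end{proof}

\begin{corollary}\label{cor:jump}
Assume the hypotheses of Theorem~\ref{th:select} on $W$, $C$ and $\rc$, and the standard case. Let $\alpha_c=\sup\{\alpha>0:\min\Phi_\alpha<0\}$. Then $s(0)<\alpha_c<\alpha^*$, and a long-run throughput satisfies
\[
T\sim\frac1{\Lambda s(y^+)}\quad\text{if }\alpha<\alpha_c,\qquad
T\sim\frac P{\pw}\quad\text{if }\alpha>\alpha_c .
\]
The limit of $\pw\cdot T/P$ jumps from $1-y^+<1$ to $1$ at $\alpha_c$.
\end{corollary}

\begin{proof}
For $y>0$, $\Phi_\alpha(y)$ is strictly increasing in $\alpha$. So for $\alpha>\alpha_c$ the unique minimizer is $0$, and for $0<\alpha<\alpha_c$ the minimum is negative. By strict concavity of $g$, the potential decreases on a single interval, which ends at $y^+$, and increases elsewhere. In the second case the unique minimizer is thus $y^+$. Theorem~\ref{th:select} gives both asymptotics.

If $s(0)>0$, then $g>s(0)$ just to the right of $0$. So $\min\Phi_{s(0)}<0$, and $\alpha_c>s(0)$ by continuity. If $s(0)=0$, then $w\downarrow0$ as $\alpha\downarrow0$, so $\Phi_\alpha(1/2)\to-\infty$ and $\alpha_c>0$. For $\alpha\ge\alpha^*$ the potential is strictly increasing. As $\alpha\uparrow\alpha^*$, the point $y^+$ tends to the maximizer $y_0>0$ of $g$, and $\Phi_\alpha(y^+)\to\Phi_{\alpha^*}(y_0)>0$. Hence $\alpha_c<\alpha^*$.
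\end{proof}

A rough numerical evaluation, on which no proof relies, gives $\alpha_c\approx0.17$ under FIFO order and $\alpha_c\approx0.40$ under random order with $\beta=0$.

\section{Comparison with the Earlier Estimate}\label{sec:comp}

Let $\cw$ be fixed. In our units, the function used in~\cite{art16} is continuous, equal to $(\rc+\cw+1)/x$ up to a point $x_0\le1$, and given beyond it by
\[
\mathit{sp}(x)=\frac{x+2}{x+1}\big(\cw+e(x)\big)+2 .
\]
Here $e=0$ on $[0,1]$, and $e'=(1/2+e)/(2+\cw+e)$ afterwards. Let $T_{\mathrm A}=1/\mathit{sp}(x)$ at the least solution $x$ of~\eqref{eq:old}. Since $e'\to1$, we have $\mathit{sp}(x)\sim x$. Dividing~\eqref{eq:old} by $P^2$ thus gives our FIFO equation $(1-y)y=\alpha$ in the limit.

\subsection{Short Parallel Work}

Let $\pw=o(P)$. As $\mathit{sp}\ge1$, every solution has $x\sim P$, so $T_{\mathrm A}\sim1/P$. By Theorem~\ref{th:main}(iii), this is asymptotically exact under FIFO order, for all distributions. Under random order the throughput is asymptotic to $\sqrt{2/(\pi P)}$, which is larger by a factor $\sqrt{2P/\pi}$.

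\subsection{Long Parallel Work}

Let $\pw\ge(2+3\cw/2)P=P\,\mathit{sp}(1)$. Then~\eqref{eq:old} has a solution below $1$, so $T_{\mathrm A}\sim P/\pw$. There are three ranges.
\begin{itemize}
\item For $\alpha>\alpha^*$, the estimate is asymptotically exact for all distributions (Theorem~\ref{th:main}).
\item For $\alpha_c<\alpha<\alpha^*$, it is asymptotically exact in the long run under the hypotheses of Corollary~\ref{cor:jump}. After a simultaneous start, it is too large on horizons with $\log\tau=o(P)$ (Theorem~\ref{th:sharp}).
\item For $\alpha<\alpha_c$, under the hypotheses of Corollary~\ref{cor:jump}, it is too large even in the long run. If $\pw=\Theta(P)$, then $T_{\mathrm A}/T$ is of order $P$ under FIFO order and $\sqrt P$ under random order.
\end{itemize}

\section{Conclusion}

For a retry loop whose accesses are serialized on one cache line, we have shown that the execution obeys a fixed-point equation in the limit of many threads, for arbitrary laws of finite mean and $\cw=O(\sqrt P)$. The equation depends on the order of service. When it has several solutions, the means need not determine the throughput. Under the hypotheses of Section~\ref{sec:cons}, an explicit potential decides between them whenever its minimizer is unique.

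These results are asymptotic. They give no error bound for a small machine, and we have not tested them on hardware. The long-run choice between solutions remains open for non-exponential parallel work, and at the threshold $\alpha_c$ itself.

\end{document}
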